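# The Dirty Paper Channel with Finitely Many Phases: A Straightedge Criterion for Pre-Log 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex dirty paper channel in which a real Gaussian interference, known at the transmitter, is rotated by an i.i.d. phase known at the receiver. For interference at least as strong as the signal, Rini and Shamai give capacity pre-log 3/4 for two equiprobable phases and 1/2 for a uniform phase. We ask what happens for $M$ equiprobable phases. Pre-coding against one phase suggests $1/2+1/(2M)$. We show that the pre-log is instead $2/3$ for almost every choice of the phases, for every $M\ge3$.

We also identify all the exceptions. Mark the phases on the unit circle, and repeatedly join marked points and mark the intersections of the lines. The pre-log is $2/3$ if and only if no two parallel lines are ever drawn. For $M\ge4$, the pre-log is $5/8$ for almost every set of phases that come in pairs $\pm\Delta_k$, and at most $5/8$ for equally spaced phases, with equality for $M=4,5$. The bounds cover all signal and interference powers and, apart from those for equal spacing, unequal probabilities. For algebraic constellations, each exact pre-log comes with a characterization of capacity to within a gap that depends only on the phase distribution.

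## I. Introduction

A transmitter that knows an interfering signal may not know the phase with which it reaches the receiver. Rini and Shamai [1] model this by rotating a real Gaussian interference in a complex channel, and they treat two phase distributions. With two equiprobable phases and strong interference, pre-coding against one phase is approximately optimal and the pre-log is 3/4. With a uniform phase they report pre-log 1/2, which requires no knowledge of the interference. Pre-coding against one of $M$ equiprobable phases gives $1/2+1/(2M)$, a formula that agrees with both results. This paper asks whether that formula is correct.

The capacity of channels with state known at the transmitter is due to Gel'fand and Pinsker [2], the Gaussian case to Costa [3], and the case with receiver side information to Cover and Chiang [4]. Outer bounds for uncertain interference appear in [5]–[7], and [6] achieves rates by time sharing among phase sectors. The closest later work is [8], on a real scalar channel with fading interference. For discrete fading it approximates capacity when one value has probability at least 1/2, or when the values are exponentially spaced with a ratio that grows with the interference power. In both cases it suffices to pre-code against a single value. We know of no earlier determination of the pre-log of the channel of [1] for three or more equiprobable phases.

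We show that the transmitter can usually pre-code against all the phases at once. Let $p$ be the largest probability of a phase. For almost every finite set of phases, knowledge of the interference recovers, to first order, the fraction $\max\{p,1/3\}$ of the rate lost to it. When $p<1/3$, a straightedge construction determines exactly which sets attain this fraction. For almost every finite mixture of the binomial distributions of [1], the fraction is $\max\{p,1/4\}$. For equally spaced phases, a scheme based on a Galois automorphism is approximately optimal when $M=5$. For infinitely many $M$ it recovers a fraction of order at least $1/\log M$, against $1/M$ for pre-coding against one phase.

Several ideas come from elsewhere. The sets of monomials in our inner bound are those of interference alignment [9], [10]. Alignment is known to withstand any finite number of channel states in broadcast channels [11], [12], where the transmitter designs the interfering signals. Pre-logs are expressed through entropies of discrete sums in [13], and a loss at rational channel gains was found in [14]. Our outer bounds are three-dimensional relatives of the sum-difference inequalities of Bourgain [15] and Katz and Tao [16], whose dependence on rationality is studied in [17], [18]. Straightedge constructions are applied to entropy, for a different purpose, in [19].

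Section II defines the model and Section III recalls the results we use. Section IV treats general phases, and Section V treats symmetric and equally spaced phases. Section VI gives examples and Section VII concludes. Proofs are outlined in the text and given in full in the Appendix.

## II. Dirty Paper Channel with Discrete Phase Fading

In each channel use the output is
$$Y=X+e^{i\theta}S+Z. \tag{1}$$
The input is complex with $\mathbb E|X|^2\le P$, the interference $S\sim\mathcal N(0,Q)$ is real, and $Z\sim\mathcal{CN}(0,1)$. The sequences of $S$, $\theta$ and $Z$ are i.i.d. and mutually independent. Only the transmitter knows the interference sequence, non-causally, and only the receiver knows the phases. The capacity is $C=C(P,Q)$, and logarithms are in base 2.

The phase takes $M$ distinct values $\theta_j$ with probabilities $p_j>0$, and $p=\max_jp_j$. The points $a_j=e^{i\theta_j}$ form the *constellation* $\mathcal A$. We call $\mathcal A$ *algebraic* if every $a_j$ is an algebraic number. Two families receive special attention:

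- A *symmetric* distribution has phases $\pm\Delta_1,\dots,\pm\Delta_m$ with $0<\Delta_1<\dots<\Delta_m<\pi$, and gives $\Delta_k$ and $-\Delta_k$ the same probability. The circular binomial distribution of [1] has $m=1$.
- A *regular* distribution is uniform on the $M$-th roots of unity.

Define
$$R_0=\tfrac12\log(1+P)+\tfrac12\log\Big(1+\frac{P}{1+2Q}\Big),\qquad \Lambda=\tfrac12\log\big(1+\min\{P,Q\}\big).$$
We write $O(1)$ for a quantity bounded uniformly in $P$ and $Q$, where the bound may depend on the phase distribution. We write $o(\Lambda)$ for a quantity whose absolute value is at most $\epsilon\Lambda+O_\epsilon(1)$ for every $\epsilon>0$.

A circular Gaussian input that treats the interference as noise achieves $R_0$. The capacity without interference is $\log(1+P)=R_0+\Lambda+O(1)$. Thus
$$C=R_0+g\Lambda+o(\Lambda)$$
means that the fraction $g$ of the loss can be recovered. The *pre-log* is the limit of $C/\log P$ as $P\to\infty$ with $Q\ge P$, and it then equals $(1+g)/2$. Upper and lower bounds on the pre-log refer to the upper and lower limits.

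We regard a pair $(x,s)$ of input and interference as a vector in $\mathbb C\times\mathbb R=\mathbb R^3$, and write $s(v)$ for the last coordinate of a vector $v$. At phase $\theta_j$ the noiseless output is
$$\pi_j(x,s)=x+a_js.$$
The kernel of $\pi_j$ is spanned by $w_j=(-a_j,1)$.

## III. Related Results

**Theorem 1. Capacity [4, Th. 1], as applied to (1) in [1, Sec. III].**
$$C=\sup\ I(U;Y\mid\theta)-I(U;S),$$
*where the supremum is over $P_{U,X|S}$ with $\mathbb E|X|^2\le P$.*

**Lemma 2. Monotonicity [1, App. B].** *$C(P,Q)$ is non-increasing in $Q$.*

The lemma follows by revealing an independent summand of the interference to the receiver. We use none of the inner or outer bounds of [1].

We also need the classical description of the subplanes of the real projective plane, whose points are the one-dimensional subspaces of $\mathbb R^3$.

**Theorem 3. Von Staudt's Theorem (see [20, Ch. VI–VII]).** *Let $b_1,b_2,b_3$ be a basis of $\mathbb R^3$. Let $\mathcal P$ be a set of projective points containing those spanned by $b_1,b_2,b_3$ and $b_1+b_2+b_3$. Suppose that whenever two distinct lines each contain two points of $\mathcal P$, their intersection is in $\mathcal P$. Then there is a subfield $K\subseteq\mathbb R$ such that $\mathcal P$ consists exactly of the points spanned by nonzero vectors of $Kb_1+Kb_2+Kb_3$.*

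## IV. General Discrete Phase Fading

We start with a bound that holds for every constellation.

**Theorem 4. Outer Bound.**
$$C\le R_0+\max\{p,\tfrac13\}\Lambda+O(1).$$

*Proof.* No three points of a circle are collinear, so any three of the $w_j$ form a basis. The corresponding outputs obey a form of Han's inequality [21], which we average over sets of at most three phases. See Appendices A and B. ∎

When $p<1/3$, the tightness of this bound depends on the following property.

**Definition 1.** Mark the points of $\mathcal A$ in the plane. Two operations may be repeated any finite number of times: draw the line through two marked points, or mark the intersection of two drawn lines. The constellation is *parallel-free* if no two distinct lines that can be drawn are parallel.

To quantify a construction, give cost 1 to each point of $\mathcal A$. The cost of a new line or point is the sum of the costs of the two objects that define it.

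**Theorem 5. Straightedge Outer Bound.** *Let $p<1/3$ and $\eta=\min\{1-3p,\ \min_jp_j\}$. If two distinct parallel lines can be drawn at total cost $\nu$, then*
$$C\le R_0+\Big(\frac13-\frac{\eta}{3\nu}\Big)\Lambda+O(1).$$

*Proof.* Each point and line of the plane defines a projection of $(X,S)$. Near equality in Theorem 4 forces each marked point to retain at most about 2/3 of the entropy, and each drawn line at most about 1/3. Two parallel lines together determine $S$, which must retain nearly all of it. See Appendix C. ∎

The inner bound comes from the following picture. By binning, the transmitter can confine $(X,S)$, up to the noise level, to a translate of a prescribed finite set. The receiver learns the translate. This is cheap if the set contains many different values of $s$, and it leaves little interference if the set has small image under each $\pi_j$. An $N\times N\times N$ grid can have $N^3$ values of $s$, while its projection along any fixed direction that is rational for the grid has $O(N^2)$ points.

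**Theorem 6. Lattice Inner Bound.** *Let $\Gamma\subset\mathbb R^3$ be a finitely generated additive group of rank $n\ge1$ on which $s$ is injective. Let $k_j$ be the rank of $\Gamma\cap\mathbb Rw_j$, and let $g_\Gamma=\frac1n\sum_jp_jk_j$. Then*
$$C\ge R_0+g_\Gamma\Lambda-o(\Lambda).$$
*If $s(\Gamma)$ consists of algebraic numbers, $o(\Lambda)$ may be replaced by $O(1)$.*

*Proof.* We superpose independent points from a box in $\Gamma$, which need not be a discrete group. Their real scale factors are chosen so that the values of $s$ are mostly resolved at the noise level. See Appendix D. ∎

Taking $\Gamma=\mathbb Zw_j$ for a most likely phase recovers pre-coding against one phase:
$$C\ge R_0+p\Lambda-O(1). \tag{2}$$
All our other schemes use the next consequence of Theorem 6.

**Lemma 7. Simpler Inner Bound.** *Let $K$ be a subfield of $\mathbb R$, and let $V\subset\mathbb R^3$ be a $K$-vector space of finite dimension $r$. Suppose that $s$ is injective on $V$ and that $V$ contains a nonzero real multiple of every $w_j$. Then*
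$$C\ge R_0+\Lambda/r-o(\Lambda).$$
*If $s(V)$ consists of algebraic numbers, $o(\Lambda)$ may be replaced by $O(1)$.*

*Proof.* We build $\Gamma$ from monomials in the coordinates of those multiples. See Appendix E. ∎

We can now state the main result.

**Theorem 8. Approximate Capacity and the Straightedge Criterion.**

1. *If $p\ge1/3$, then $C=R_0+p\Lambda+O(1)$.*
2. *If $p<1/3$ and $\mathcal A$ is parallel-free, then $C=R_0+\Lambda/3+o(\Lambda)$. The error is $O(1)$ if $\mathcal A$ is also algebraic.*
3. *If $p<1/3$ and $\mathcal A$ is not parallel-free, then $C\le R_0+g\Lambda+O(1)$ for some $g<1/3$.*

*Proof.* Part 1 follows from Theorem 4 and (2), and Part 3 from Theorem 5. For Part 2, Theorem 3 turns the marked points into a space $V$ as in Lemma 7, with $r=3$. See Appendix F. ∎

Three points of the circle are always parallel-free. So for $M\ge3$ equiprobable phases, the pre-log is $2/3$ exactly when $\mathcal A$ is parallel-free. For $M\ge4$ both alternatives occur densely.

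**Lemma 9. Parallel-Free Constellations.** *Let $M\ge4$, suppose no phase equals $\pi$, and put $t_j=\tan(\theta_j/2)$.*

1. *If the $t_j$ are algebraically independent over $\mathbb Q$, then $\mathcal A$ is parallel-free. This covers Lebesgue almost every constellation.*
2. *If every $t_j$ is in $2^{1/3}+\mathbb Q$, then $\mathcal A$ is parallel-free and algebraic.*
3. *If every $t_j$ is rational, then $\mathcal A$ is not parallel-free.*

*Proof.* See Appendix G. ∎

By Part 2, every phase distribution, including the uniform one, is a weak limit of finite distributions with capacity $R_0+\Lambda/3+O(1)$. The constant depends on the approximating distribution.

## V. Symmetric and Regular Phase Fading

With at least four phases, these two families have parallel chords, and a direct argument improves on Theorem 5.

**Theorem 10. Trapezoid Outer Bound.** *For every symmetric distribution, and for every regular distribution with $M\ge4$,*
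$$C\le R_0+\max\{p,\tfrac14\}\Lambda+O(1).$$

*Proof.* Up to a constant, the entropies of the four outputs at the ends of two parallel chords sum to at least three times that of the interference. See Appendix H. ∎

The bound is tight for almost every symmetric distribution, whatever the number of phases.

**Theorem 11. Approximate Capacity for Symmetric Fading.** *For a symmetric distribution, put $t_k=\tan(\Delta_k/2)$. If $p\ge1/4$, then $C=R_0+p\Lambda+O(1)$. If $p<1/4$ and*
$$t_1^2\notin\mathbb Q(t_2/t_1,\dots,t_m/t_1), \tag{3}$$
*then $C=R_0+\Lambda/4+o(\Lambda)$, with error $O(1)$ if $\mathcal A$ is algebraic. Condition (3) holds for almost every $(\Delta_1,\dots,\Delta_m)$.*

*Proof.* The directions $w_j$ lie on a conic. Multiplying its parametrization by a linear polynomial gives a space as in Lemma 7 with $r=4$. See Appendix I. ∎

For regular distributions we use the arithmetic of roots of unity.

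**Theorem 12. Inner Bound and Finite Gap for Regular Fading.** *Consider a regular distribution with $M\ge5$ coprime to 6. Let $r$ be the order of the subgroup of $(\mathbb Z/M\mathbb Z)^\times$ generated by $-1$ and $3$. Then*
$$C\ge R_0+\Lambda/r-O(1).$$
*For $M=(3^k+(-1)^k)/2$ with $k\ge2$, this applies with $r\le2k$. For the regular distributions with $M=4$ and $M=5$,*
$$C=R_0+\Lambda/4+O(1).$$

*Proof.* We embed the cyclotomic field in $\mathbb R^3$, using the automorphism that cubes each $M$-th root of unity, and apply Lemma 7. See Appendix J. ∎

## VI. Examples

The table lists pre-logs for equiprobable phases. The last column gives the distance between our inner and outer bounds where they agree to first order.

| Phases | Pre-coding against one phase | Capacity | Gap |
|---|---|---|---|
| Any two | $3/4$ | $3/4$ | $O(1)$ |
| Any three | $2/3$ | $2/3$ | $O(1)$ |
| Almost any $M\ge4$ | $\frac12+\frac1{2M}$ | $2/3$ | $o(\Lambda)$ |
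| $\tan(\theta_j/2)=2^{1/3}+j$, $M\ge4$ | $\frac12+\frac1{2M}$ | $2/3$ | $O(1)$ |
| Almost any symmetric, $m\ge3$ | $\frac12+\frac1{4m}$ | $5/8$ | $o(\Lambda)$ |
| Symmetric, $\tan(\Delta_k/2)=2^{1/3}k$, $m\ge3$ | $\frac12+\frac1{4m}$ | $5/8$ | $O(1)$ |
| Regular, $M=4$ | $5/8$ | $5/8$ | $O(1)$ |
| Regular, $M=5$ | $3/5$ | $5/8$ | $O(1)$ |
| Regular, $M=13$ | $7/13$ | in $[7/12,\,5/8]$ | |
| Regular, $M=41$ | $21/41$ | in $[9/16,\,5/8]$ | |

For example, an arbitrarily small perturbation of the square raises its pre-log from $5/8$ to $2/3$. For a small perturbation or a large constellation, such gains may appear only at very high power.

## VII. Conclusion

For almost every finite set of phases, the capacity pre-log of the channel of [1] is $\frac12(1+\max\{p,1/3\})$. When $p<1/3$, the exceptions are exactly the constellations from which a straightedge produces parallel lines. Among these exceptions we determined the pre-log for almost every symmetric distribution, the square and the regular pentagon. Its value for a general exceptional constellation remains open. In particular, we do not know whether the pre-log of the regular $M$-gon tends to $1/2$.

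## Appendix

### A. Preliminaries for the Outer Bounds

Fix $P_{U,X|S}$ as in Theorem 1 and put $W=(X,S)\in\mathbb R^3$. We write $u\lesssim v$ if $u\le v+c$, where $c$ does not depend on $P$, $Q$ or $P_{U,X|S}$. The constant may depend on the subspaces involved, and each proof uses finitely many.

*Entropies of projections.* For each subspace $E\subseteq\mathbb R^3$, fix a linear map $T_E$ into a Euclidean space with kernel $E$. Define
$$W_E=\lfloor T_EW\rfloor,\qquad f(E)=H(W_E\mid U)\ge0,$$
with floors taken coordinatewise. These entropies are finite because $W$ has a finite second moment. We choose $T_E=\pi_j$ for $E=\mathbb Rw_j$ and $T_E=s$ for $E=\ker s$, and write
$$F=f(\{0\}),\qquad \sigma=f(\ker s)=H(\lfloor S\rfloor\mid U),\qquad f_j=f(\mathbb Rw_j),\qquad \bar f=\sum_jp_jf_j.$$

If $\ker T\subseteq\ker T'$, then $T'$ factors through $T$, so $\lfloor TW\rfloor$ leaves boundedly many possibilities for $\lfloor T'W\rfloor$. Hence $E\subseteq E'$ implies $f(E')\lesssim f(E)$. In particular $\sigma\lesssim F$. The same observation and submodularity of entropy give, for all $E,E'$,
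$$\begin{aligned}f(E\cap E')+f(E+E')&\lesssim H(W_E,W_{E'},W_{E+E'}\mid U)+H(W_{E+E'}\mid U)\\&\le H(W_E,W_{E+E'}\mid U)+H(W_{E'},W_{E+E'}\mid U)\\&\lesssim f(E)+f(E').\end{aligned}$$

Identify a point $a\in\mathbb C$ with the subspace $\mathbb R(-a,1)$, and a line $\ell\subset\mathbb C$ with the span of its points. The subspaces of two distinct lines meet inside $\ker s$ exactly when the lines are parallel. Writing $ab$ for the line through $a$ and $b$, we obtain four rules:
$$f(ab)\lesssim f(a)+f(b)-F\qquad\text{for points }a\ne b, \tag{4}$$
$$F\lesssim f(a)+f(\ell)\qquad\text{for }a\notin\ell, \tag{5}$$
$$f(a)\lesssim f(\ell)+f(\ell')\qquad\text{for }\ell\cap\ell'=\{a\}, \tag{6}$$
$$\sigma\lesssim f(\ell)+f(\ell')\qquad\text{for distinct parallel }\ell,\ell'. \tag{7}$$

**Lemma 13.** *Let $g\ge0$. If $\sigma-\bar f\lesssim g\sigma$ for all $P$, $Q$ and $P_{U,X|S}$, then $C\le R_0+g\Lambda+O(1)$.*

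*Proof.* The imaginary and real parts of $e^{-i\theta}Y$ have second moments at most $P+\frac12$ and $2P+2Q+\frac12$. Hence
$$h(Y\mid\theta)\lesssim\tfrac12\log(1+P)+\tfrac12\log(1+P+Q).$$
Next,
$$\begin{aligned}h(Y\mid U,\theta=\theta_j)&=h(Z)+I(\pi_jW;\pi_jW+Z\mid U)\\&\ge h(Z)+f_j-H(\lfloor\pi_jW\rfloor\mid\pi_jW+Z).\end{aligned}$$
The last entropy is at most that of $\lfloor\pi_jW\rfloor-\lfloor\pi_jW+Z\rfloor$. This integer vector has a bounded second moment, and so a bounded entropy. Thus $\bar f\lesssim h(Y\mid U,\theta)$.

Finally, $I(U;S)\ge H(\lfloor S\rfloor)-\sigma$ and $H(\lfloor S\rfloor)=\frac12\log(1+Q)+O(1)$. Combining these bounds,
$$I(U;Y\mid\theta)-I(U;S)\lesssim R_0+\sigma-\bar f\lesssim R_0+\tfrac g2\log(1+Q).$$
This proves the lemma for $Q\le P$. For $Q>P$, use Lemma 2 and $R_0(P,P)\le R_0(P,Q)+\frac12$. ∎

### B. Proof of Theorem 4

For every set $J$ of at most three indices,
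$$\sum_{j\in J}(F-f_j)\lesssim F. \tag{8}$$
For $|J|\le1$ this is non-negativity of $f$. For $|J|=2$ it follows from (4). Three distinct points $a,b,c$ of the circle satisfy $c\notin ab$, so (4) and (5) give $2F\lesssim f(a)+f(b)+f(c)$, which is the case $|J|=3$.

Let $q$ be any probability vector and $g=\max\{\max_jq_j,\frac13\}$. Then $q/g$ lies in the polytope $\{y\in[0,1]^M:\sum_jy_j\le3\}$, whose vertices are the indicator vectors of the sets $J$ above. Averaging (8) gives
$$(1-g)F\lesssim\sum_jq_jf_j. \tag{9}$$
Take $q_j=p_j$ and use $\sigma\lesssim F$ to get $\sigma-\bar f\lesssim g\sigma$. Lemma 13 completes the proof. ∎

### C. Proof of Theorem 5

Put $\varepsilon=(\bar f-\frac23F)/\eta$. Fix an index $k$ and let
$$q_j=\frac{p_j-\eta1_{\{j=k\}}}{1-\eta}.$$
By the choice of $\eta$, this is a probability vector with entries at most $1/3$. By (9), $\eta f_k+(1-\eta)\frac23F\lesssim\bar f$, and so
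$$f_k\lesssim\tfrac23F+\varepsilon.$$

Induction along the construction, using (4) for lines and (6) for points, now gives
$$f(a)\lesssim\tfrac23F+\operatorname{cost}(a)\,\varepsilon,\qquad f(\ell)\lesssim\tfrac13F+\operatorname{cost}(\ell)\,\varepsilon.$$
Apply (7) to the two parallel lines and put $\kappa=\nu/\eta>1$. Then
$$\sigma\lesssim\tfrac23F+\nu\varepsilon=\kappa\bar f-\tfrac23(\kappa-1)F\lesssim\kappa\bar f-\tfrac23(\kappa-1)\sigma.$$
Rearranging gives $\sigma-\bar f\lesssim(\frac13-\frac1{3\kappa})\sigma$, and Lemma 13 applies. ∎

### D. Proof of Theorem 6

*A general assignment.* Put $T=\sqrt{\min\{P,Q\}/2}$. Let $(A,B)\in\mathbb C\times\mathbb R$ take finitely many values, with $|A|,|B|\le T$, and let $B'$ be an independent copy of $B$. We claim that
$$C\ge R_0-\log\Pr\big(|B-B'|<1\big)-\sum_jp_jH(A+a_jB)-c_0, \tag{10}$$
where $c_0$ is an absolute constant.

Let $X_0\sim\mathcal{CN}(0,P/2)$ and let $G$ be uniform on $[0,1]$. Take $X_0$, $G$, $(A,B)$ and $S$ independent, and set
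$$X=X_0+A,\qquad U=(X_0,\ S-B-G).$$
The power constraint holds. Conditioning on $A$ makes $Y$ Gaussian at each phase, so
$$h(Y\mid\theta)\ge\tfrac12\log(1+P)+\tfrac12\log(1+P+Q)-O(1).$$
At phase $\theta_j$,
$$Y-X_0-a_j(S-B-G)=(A+a_jB)+(a_jG+Z).$$
Therefore $h(Y\mid U,\theta=\theta_j)\le H(A+a_jB)+O(1)$. Also,
$$I(U;S)=h(S-B-G)-h(B+G)\le\tfrac12\log(1+Q)-h(B+G)+O(1).$$
If $\phi$ is the density of $B+G$, Jensen's inequality gives
$$h(B+G)\ge-\log\int\phi^2=-\log\mathbb E\big(1-|B-B'|\big)^+\ge-\log\Pr\big(|B-B'|<1\big).$$
All these constants are absolute, so Theorem 1 yields (10).

*Choice of $(A,B)$.* Below, $c$ denotes a sufficiently large constant depending only on $\mathcal A$ and a fixed basis $\gamma_1,\dots,\gamma_n$ of $\Gamma$. For integers $N\ge2$ and $d\ge1$, let $\xi_1,\dots,\xi_d$ be independent and uniform on
$$\mathcal B=\Big\{\sum_km_k\gamma_k:\ m_k\in\{0,\dots,N-1\}\Big\}.$$
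For numbers $\lambda_l\in[0,\rho]$ to be chosen, put $(A,B)=\sum_l\lambda_l\xi_l$. Then $|A|,|B|\le cd\rho N$.

The group $\pi_j(\Gamma)$ is free abelian of rank $n-k_j$. In a basis of it, the elements of $\pi_j(\mathcal B)$ have integer coordinates of size $O(N)$. Since $A+a_jB=\sum_l\lambda_l\pi_j(\xi_l)$,
$$H(A+a_jB)\le d(n-k_j)\log N+cd. \tag{11}$$

Let $\xi_l'$ be independent copies of the $\xi_l$, and define
$$D=\max_l|s(\xi_l-\xi'_l)|,\qquad \mu=\mathbb E\big[D^{-1};\,D>0\big].$$
Injectivity of $s$ gives $\Pr(D=0)=N^{-nd}$.

Suppose the $\lambda_l$ are independent and uniform on $[0,\rho]$, with the same values used in $B$ and $B'$. Given the $\xi_l,\xi'_l$ with $D>0$, fix all the $\lambda_l$ except one whose index attains the maximum. The event $|B-B'|<1$ confines the remaining one to an interval of length $2/D$. The overall probability of this event is therefore at most $N^{-nd}+2\mu/\rho$.

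Take $\rho=\mu N^{nd}$. Some deterministic choice of the $\lambda_l$ then has $\Pr(|B-B'|<1)\le3N^{-nd}$. By (10) and (11),
$$C\ge R_0+g_\Gamma\,nd\log N-cd-c_0-\log3\qquad\text{whenever}\qquad cd\mu N^{nd+1}\le T. \tag{12}$$
Since $C\ge R_0$ always holds, we may assume from now on that $T$ is large. Then $\log T=\Lambda+O(1)$.

*General case.* Let $\delta_N>0$ be the smallest distance between distinct elements of $s(\mathcal B)$, so that $\mu\le1/\delta_N$. Fix $N$, and take the largest $d$ with $cdN^{nd+1}\le\delta_NT$. Then $nd\log N=\Lambda+O_N(\log\Lambda)$, and (12) gives
$$C\ge R_0+\Big(g_\Gamma-\frac c{n\log N}\Big)\Lambda-O_N(\log\Lambda).$$
Since $N$ is arbitrary, the first assertion follows.

*Algebraic case.* After multiplication by a fixed integer, the nonzero differences of elements of $s(\mathcal B)$ are algebraic integers in a fixed number field. All their conjugates are $O(N)$, and their norms have absolute value at least 1. Hence $\delta_N\ge N^{-b}$ for some integer $b\ge1$ and all $N\ge2$. Fix $d=b+1$.

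Condition on all coefficients of $\xi_l$ and $\xi_l'$ except the coefficient of $\gamma_1$ in $\xi_l$. Since $s(\gamma_1)\ne0$, we get $\Pr(|s(\xi_l-\xi_l')|\le t)\le ct/N$ for $t\ge1$. Thus $\Pr(D\le t)\le(ct/N)^d$. Splitting the expectation at $D=1$ and using $d\ge2$,
$$\mu\le N^b(c/N)^d+\int_1^\infty t^{-2}\min\{1,(ct/N)^2\}\,dt\le\frac{c^d+2c}{N}.$$
The condition in (12) therefore holds whenever $N^{nd}$ is at most a fixed positive multiple of $T$. The largest such $N$ has $nd\log N=\Lambda+O(1)$, which proves the second assertion. ∎

### E. Proof of Lemma 7

Let $b_1,\dots,b_r$ be a $K$-basis of $V$. Choose nonzero vectors
$$v_j=\sum_kc_{jk}b_k\in\mathbb Rw_j,\qquad c_{jk}\in K.$$
Let $L_d\subset K$ be the additive group generated by the monomials of degree at most $d$ in the $c_{jk}$. Its rank $n_d$ is non-decreasing in $d$ and satisfies $1\le n_d\le(d+1)^{Mr}$.

The group $\Gamma=\sum_kL_{d+1}b_k$ lies in $V$, so $s$ is injective on it. It has rank $rn_{d+1}$, and it contains $L_dv_j\subset\mathbb Rw_j$, which has rank $n_d$. Hence
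$$g_\Gamma\ge\frac{n_d}{r\,n_{d+1}}.$$
Since $n_d$ grows at most polynomially, $\sup_dn_d/n_{d+1}=1$. Theorem 6 gives the first assertion.

Now suppose that $s(V)$ is algebraic. Every $\kappa\in K$ equals $s(\kappa b_1)/s(b_1)$, so the $c_{jk}$ lie in a number field. Then $n_d$ is bounded, and $n_d=n_{d+1}$ for some $d$. The algebraic case of Theorem 6 gives the second assertion. ∎

### F. Proof of Theorem 8, Part 2

Since $p<1/3$, we have $M\ge4$. Any three of the $w_j$ are linearly independent, so $w_4=b_1+b_2+b_3$, where $b_k$ is a nonzero multiple of $w_k$.

Let $\mathcal P$ be the set of all points that can be marked, viewed as subspaces $\mathbb R(-a,1)$. Because $\mathcal A$ is parallel-free, any two distinct drawn lines meet in the plane, at a point of $\mathcal P$. Theorem 3 thus gives a field $K$ such that the nonzero vectors of
$$V=Kb_1+Kb_2+Kb_3$$
span exactly the points of $\mathcal P$.

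No point of $\mathcal P$ lies in $\ker s$, so $s$ is injective on $V$. Every $a_j$ is marked, so $V$ contains a nonzero multiple of every $w_j$. Lemma 7 with $r=3$ now matches Theorem 4.

If $\mathcal A$ is algebraic, the $b_k$ and all marked points have algebraic coordinates. For $\kappa\in K$, the vector $b_1+\kappa b_2$ is then proportional to an algebraic vector, so $\kappa$ is algebraic. Hence $s(V)$ is algebraic and the gap is $O(1)$. ∎

### G. Proof of Lemma 9

Put
$$w(t)=(t^2-1,\,-2t,\,1+t^2), \tag{13}$$
so that $w(t_j)=(1+t_j^2)w_j$. Suppose that $t_j=\beta+\gamma u_j$, where $\gamma\ne0$ and all the $u_j$ lie in a field $K\subseteq\mathbb R$. Expand
$$w(\beta+\gamma u)=b_0+ub_1+u^2b_2.$$
The vectors $b_0,b_1,b_2$ form a real basis, in which every $w(t_j)$ has coordinates in $K$.

Sums and intersections of subspaces defined over $K$ are defined over $K$. Two parallel drawn lines would therefore give a nonzero vector of $Kb_0+Kb_1+Kb_2$ in $\ker s$. So $\mathcal A$ is parallel-free whenever
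$$s(b_0)=1+\beta^2,\qquad s(b_1)=2\beta\gamma,\qquad s(b_2)=\gamma^2$$
are linearly independent over $K$.

For Part 1, take $\beta=t_1$, $\gamma=t_2-t_1$ and $K=\mathbb Q(u_3,\dots,u_M)$. The $M$ numbers $\beta,\gamma,u_3,\dots,u_M$ generate a field of transcendence degree $M$. Hence $\beta$ and $\gamma$ are algebraically independent over $K$, and the condition holds.

For Part 2, take $\beta=2^{1/3}$, $\gamma=1$ and $K=\mathbb Q$. The condition holds because $\beta$ has degree 3.

For Part 3, the basis in Appendix F consists of rational vectors. If $\mathcal A$ were parallel-free, that argument would make $s$ injective on $\mathbb Q^3$, which is false. ∎

### H. Proof of Theorem 10

Let $a,b,a',b'$ be distinct points of $\mathcal A$ with $ab$ parallel to $a'b'$. By (7), (4) and $\sigma\lesssim F$,
$$3\sigma\lesssim f(a)+f(b)+f(a')+f(b'). \tag{14}$$

*Regular distributions.* Number the points cyclically. The chords $a_ja_{j+3}$ and $a_{j+1}a_{j+2}$ are parallel. Averaging (14) over $j$ gives $3\sigma\lesssim4\bar f$, and Lemma 13 applies with $g=1/4$.

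*Symmetric distributions.* Let $q_k$ be the probability of $\Delta_k$, so that $\sum_kq_k=\frac12$. Put
$$d_k=2\sigma-f(e^{i\Delta_k})-f(e^{-i\Delta_k}).$$
By (4) and $\sigma\lesssim F$, we have $d_k\lesssim\sigma$. The chords joining conjugate points are parallel, so (14) gives $d_k+d_l\lesssim\sigma$ for $k\ne l$.

Let $g=\max\{p,\frac14\}$. The vector $(q_k/g)_k$ has entries in $[0,1]$ and sum at most 2, so it is a convex combination of indicator vectors of sets of size at most 2. Therefore
$$\sigma-\bar f=\sum_kq_kd_k\lesssim g\sigma,$$
and Lemma 13 applies. ∎

### I. Proof of Theorem 11

For $p\ge1/4$, combine Theorem 10 with (2).

Now assume (3), and put $\tau=t_1$ and $K=\mathbb Q(t_2/t_1,\dots,t_m/t_1)$. Choose a real number $\beta\notin K(\tau^2)$. If $\mathcal A$ is algebraic, this field is a number field, and we choose $\beta$ algebraic. With $w$ as in (13), expand
$$(1+\beta u)\,w(\tau u)=b_0+ub_1+u^2b_2+u^3b_3,$$
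and let $V=\sum_kKb_k$.

The values of $s$ on $b_0,\dots,b_3$ are $1,\beta,\tau^2,\beta\tau^2$. They are linearly independent over $K$, because $\tau^2\notin K$ and $\beta\notin K(\tau^2)$. Thus $V$ has dimension 4 and $s$ is injective on it.

For $u=\pm t_k/\tau\in K$ we have $1+\beta u\ne0$. So $V$ contains a nonzero multiple of each $w(\pm t_k)$. Lemma 7 with $r=4$ matches Theorem 10 when $p<1/4$, and $s(V)$ is algebraic when $\mathcal A$ is.

Finally, (3) holds whenever $t_1,\dots,t_m$ are algebraically independent, which is true almost everywhere. ∎

### J. Proof of Theorem 12

Let $\zeta=e^{2\pi i/M}$. Since $3\nmid M$, the field $\mathbb Q(\zeta)$ has an automorphism $\varphi$ with $\varphi(\zeta)=\zeta^3$. Let $K$ be the subfield fixed by $\varphi$ and by complex conjugation. Then $K\subset\mathbb R$, and $[\mathbb Q(\zeta):K]=r$ by Galois theory.

With $\alpha=1+i$, define the $K$-linear map $\Phi:\mathbb Q(\zeta)\to\mathbb C\times\mathbb R$ by
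$$\Phi(z)=\big(-\alpha\varphi(z)-\bar\alpha z,\ \ \alpha z+\bar\alpha\bar z\big),$$
and let $V$ be its image.

If $s(\Phi(z))=0$ with $z\ne0$, then $z/\bar z=-\bar\alpha/\alpha=i$. This is impossible, since $i\notin\mathbb Q(\zeta)$ for odd $M$. Hence $V$ has dimension $r$ over $K$ and $s$ is injective on it. The set $s(V)$ consists of algebraic numbers.

For every $M$-th root of unity $\omega$,
$$\Phi(\omega)=(\alpha\omega+\bar\alpha\bar\omega)\,(-\omega^2,1)\ne0.$$
As $M$ is odd, $\omega^2$ runs through all of $\mathcal A$. Lemma 7 gives $C\ge R_0+\Lambda/r-O(1)$.

The number $M=(3^k+(-1)^k)/2$ is odd because $3^k\equiv(-1)^k\pmod4$, and it is not divisible by 3. Moreover $3^k\equiv\pm1\pmod M$, so $r\le2k$.

For $M=5$ we have $r=4$, and the inner bound matches Theorem 10. For $M=4$, (2) matches Theorem 10. ∎
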